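# A Short Proof that Stable Senders and Adaptive Receivers Learn to Communicate

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much machinery is needed to prove that two learners develop a common language? Ananthakrishnan, Bedaywi, Jordan, Russell, and Haghtalab showed that a stable sender and an adaptive receiver achieve communication regret $\tilde{\mathcal O}(MN^{1/3}T^{2/3})$ in a signaling game with $N$ states, $M$ messages, and $T$ rounds. We give an elementary proof that cites no regret bound and uses no concentration inequality, mini-batching, or importance weighting. The sender ranks states by perturbed counts, the receiver draws guesses from urns, and one telescoping sum bounds the regret. The proof gives the stronger bound $\mathcal O((MN\log N)^{1/3}T^{2/3})$. With other parameters, the same algorithms achieve $\tilde{\mathcal O}(T^{3/5})$.

## 1 Introduction

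Two agents who share a goal but no vocabulary face a circular problem: the best way to speak depends on how one is understood, and the best way to listen depends on how one is spoken to. Ananthakrishnan et al. [n.d.] study this problem in an online version of the signaling game of Lewis [1969]. Their main theorem (their Theorem 5.2) says that ordinary learning algorithms can solve it. The sender should be *stable*, combining low regret with few changes of encoder. The receiver should be *adaptive*, competing with decoders that change over time.

The theorem consists of a general regret inequality and a rate for efficient algorithms. The inequality is immediate. Their proof of the rate rests on two substantial results from online learning, joined by batching and martingale concentration. This leads us to ask:

> *Can the rate be proved from first principles, with algorithms that still contain no synchronization mechanism?*

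We give such a proof, using two ideas. Table 1 compares it with the original.

| | Ananthakrishnan et al. [n.d.] | This paper |
|---|---|---|
| Sender | Follow the Lazy Leader (guarantee cited), mini-batching, Azuma's inequality | Perturbed counts (Lemma 4.2) |
| Receiver | Bandit Fixed Share (guarantee cited) | Urns (Lemma 4.5) |
| Regret | $\mathcal O\big(MT^{2/3}(N\log N)^{1/3}(\log T)^{1/6}+M\log N\big)$ | $\mathcal O\big((MN\log N)^{1/3}T^{2/3}\big)$ |

*Table 1: The ingredients and conclusions of the two proofs, for states chosen by an oblivious adversary.*

The first idea is that an urn of fixed size is already an adaptive bandit algorithm. The receiver guesses the label of a random ball and, if rewarded, copies that label onto a random ball. With a harmonic number as the potential, the analysis is a single expectation.

The second idea is to let the infrequent states share the message of the $M$th most frequent one. A rising state then competes with the state it will displace inside one urn, where the receiver follows the contest unaided. A change of encoder is charged only when three states are nearly tied, and a random perturbation makes this rare.

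## 2 Model and Preliminaries

We use the model of Ananthakrishnan et al. [n.d.]. There is a set $\Omega$ of $N\ge2$ states, a set $\mathcal M$ of $M$ messages, and a known horizon $T\ge 2$. Before play, nature commits to distributions $D_1,\dots,D_T$ on $\Omega$. Round $t$ runs as follows.

1. A state $\omega_t\sim D_t$ is shown to the sender only.
2. The sender uses an encoder $\sigma_t:\Omega\to\mathcal M$ to transmit $m_t=\sigma_t(\omega_t)$.
3. The receiver uses a decoder $\rho_t:\mathcal M\to\Omega$ to guess $\rho_t(m_t)$.
4. Both observe the reward $r_t(\sigma_t,\rho_t)$, where $r_t(\sigma,\rho)=\mathbb 1\{\rho(\sigma(\omega_t))=\omega_t\}$.

**Definition 2.1** (Communication regret). Let $\mathrm{OPT}=\max_{\sigma,\rho}\sum_t r_t(\sigma,\rho)$. The communication regret is
$$R_T=\mathrm{OPT}-\sum_{t=1}^T r_t(\sigma_t,\rho_t).$$

A decoder names at most $M$ states, so $\mathrm{OPT}$ is the total count of the $M$ most frequent states. Randomized pairs are mixtures of deterministic ones and do no better. We assume $M\le N$, since surplus messages can be left unused.

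The states are independent of the agents' coins. We therefore fix an arbitrary sequence $\omega_1,\dots,\omega_T$ and take all expectations over those coins. Logarithms are natural, and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

### 2.1 Background on Online Learning

Suppose a learner plays actions $a_t$ against reward functions $f_t$. It has *full information* if it sees $f_t$ after round $t$, and *bandit feedback* if it sees only $f_t(a_t)$.

**Definition 2.2** (Switches, tracking regret, and external regret). The number of switches $S_T$ counts the rounds $t\geq 2$ with $a_t\ne a_{t-1}$. The tracking regret against $s$ switches, that is, $s+1$ segments, is
$$R_T^{\rm track}(s)=\max_{b_1,\dots,b_T}\sum_{t=1}^T\big(f_t(b_t)-f_t(a_t)\big),$$
where the maximum is over action sequences with at most $s$ switches. The external regret is $R_T^{\rm ext}=R_T^{\rm track}(0)$.

## 3 Related Work

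The closest work is Ananthakrishnan et al. [n.d.]. The protocol, the argument for Theorem 5.2(i), and the use of one bandit learner per message are theirs. An encoder with one shared message also appears in the proof of their Proposition 5.4. There the shared message is fixed, whereas ours moves. Their later paper [2026] applies the same regret decomposition to assistance games. Building on online submodular optimization, it obtains $(1-1/e)$-approximate regret $\tilde{\mathcal O}(T^{3/4})$ with generic algorithms and $\tilde{\mathcal O}(T^{1/2})$ with prior coordination.

Our sender ranks states by Follow the Perturbed Leader [Hannan, 1957, Kalai and Vempala, 2005]. Lemma 4.2(a) and Proposition 4.3 are its standard analysis, written out for this game. Choosing $M$ of $N$ items with few switches is also studied as online caching [Mukhopadhyay and Sinha, 2021].

Tracking regret goes back to Herbster and Warmuth [1998] and, for bandits, to Exp3.S [Auer et al., 2002]. Our harmonic potential is a discrete counterpart of their logarithmic potentials. Zimmert and Marinov [2024] showed that adversarial bandit algorithms can dispense with importance weights.

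Urns are a standard model of learning in signaling games [Argiento et al., 2009, Hu et al., 2011], and Barrett and Zollman [2009] found that forgetting helps signaling agents reach optimal languages. Our copy-and-replace step is that of Moran [1958]. We are not aware of an earlier tracking regret bound for this urn.

## 4 Warmup: one agent at a time

We first study each algorithm alone. The main proof uses only Lemmas 4.2 and 4.5. Proposition 4.3 and Corollary 4.6 confirm that the algorithms are stable and adaptive in the usual sense.

### 4.1 A Stable Sender

**Definition 4.1** (Sender with parameter $L>0$). Draw $x_0(b)$ uniformly from $[0,L]$, independently for each state $b$. The *score* of $b$ after round $t$ is
$$x_t(b)=x_0(b)+\#\{s\le t:\omega_s=b\}.$$
Ties have probability zero. The $M-1$ highest-scoring states are the *leaders*, and the rest form the *crowd*. The encoder gives each leader its own message and gives the whole crowd the remaining one. Initially, $\sigma_1$ is any such encoder for the scores $x_0$.

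Round $t$ is a *promotion* if $\omega_t$ leaves the crowd by overtaking the lowest leader $v$. In that case, $\omega_t$ and all the old leaders keep their messages. The other members of the old crowd, the *bystanders*, move to the message of $v$. This defines $\sigma_{t+1}$. In every other round, $\sigma_{t+1}=\sigma_t$.

The sender's intended decoder $\bar\rho_{t+1}$ maps each message $m$ to the state of $\sigma_{t+1}^{-1}(m)$ with the highest score $x_t$.

The $M$ highest-scoring states are the leaders and the best member of the crowd. They always have distinct messages, and the intended decoder recovers exactly these states.

For $C>0$, call a promotion *$C$-close* if some bystander $b$ has $x_t(b)>x_t(v)-C$.

**Lemma 4.2.** *Fix a round $t$.*

*(a) For each $k$, the probability that $\omega_t$ enters the top $k$ in round $t$ is at most $1/L$.*

*(b) The probability that round $t$ is a $C$-close promotion is at most $\min\{1/L,\ NC/L^2\}$.*

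*Proof.* (a) Condition on the initial scores of all states except $\omega_t$, and let $\theta$ be the $k$th highest of their current scores. The event requires $x_{t-1}(\omega_t)\in(\theta-1,\theta)$, which has probability at most $1/L$.

(b) The first bound is (a) with $k=M-1$. For the second, fix $b\ne\omega_t$. Condition on the initial scores of all states except $\omega_t$ and $b$, and let $\theta$ be the $(M-1)$th highest of their current scores. If $b$ is a bystander in a promotion, then neither $\omega_t$ nor $b$ was a leader, so $x_t(v)=\theta$. For $b$ to make the promotion $C$-close, we therefore need
$$x_{t-1}(\omega_t)\in(\theta-1,\theta)\qquad\text{and}\qquad x_{t-1}(b)\in(\theta-C,\theta).$$
By independence, this has probability at most $C/L^2$. Now sum over $b$.

In either part, if the required rank does not exist, the event is impossible. ∎

**Proposition 4.3** (Stability). *The pairs $(\sigma_t,\bar\rho_t)$ satisfy $\mathbb E[S_T]\le 2T/L$ and $\mathbb E[R_T^{\rm ext}]\le ML+T/L$.*

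*Proof.* The pair changes only when $\omega_t$ enters the top $M-1$ or the top $M$. The sum of the top $M$ scores starts at no more than $ML$ and ends at no less than $\mathrm{OPT}$. It grows by at most one per round, and only when the pair is rewarded or $\omega_t$ enters the top $M$. Both claims now follow from Lemma 4.2(a). ∎

### 4.2 An Adaptive Receiver

The receiver is a general bandit algorithm that assumes nothing about the sender. We define it for arbitrary rewards $f_t:\Omega\to[0,1]$. In the game, $f_t(b)=\mathbb 1\{b=\omega_t\}$.

**Definition 4.4** (Receiver with integer parameter $K\ge1$). Keep one urn per message. Each urn holds $N$ *permanent* balls, one labeled with each state, and $K$ *erasable* balls, initially labeled with arbitrary states. On message $m_t$, guess the label $a$ of a uniformly random ball in urn $m_t$, leaving the ball in the urn. Then, with probability $f_t(a)$, relabel a uniformly random erasable ball of that urn with $a$.

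**Lemma 4.5.** *Fix any sequence $(m_t,f_t)_{t=1}^T$. Let $q_t$ be the receiver's expected reward in round $t$, and let $C=KH_K$. There are numbers $u_t(m,b)\in[0,C]$ such that, for every round $t$ and state $b$, we have $u_t(m,b)=u_{t-1}(m,b)$ for $m\ne m_t$, and*
$$f_t(b)-\big(u_t(m_t,b)-u_{t-1}(m_t,b)\big)\le q_t+\frac NK. \tag{1}$$

*Proof.* Let $k_t(m,b)$ count the erasable balls labeled $b$ in urn $m$ after round $t$, and put $u_t(m,b)=K\,\mathbb E[H_{k_t(m,b)}]$. Only (1) needs checking.

Condition on the past. Write $k=k_{t-1}(m_t,b)$, and let $p(a)$ be the probability of guessing $a$, so that $p(b)=\frac{k+1}{K+N}$. The count can change in two ways.

- It rises by one with probability $p(b)f_t(b)\frac{K-k}{K}$. Its harmonic number then gains $\frac1{k+1}$.
- If $k\ge1$, it falls by one with probability $\frac kK\sum_{a\ne b}p(a)f_t(a)$. Its harmonic number then loses $\frac1k$.

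So $K$ times the expected change of the harmonic number is at least
$$\frac{K-k}{K+N}f_t(b)-\sum_{a\ne b}p(a)f_t(a)=\frac{K+1}{K+N}f_t(b)-\sum_a p(a)f_t(a).$$
The first term on the right is at least $f_t(b)-N/K$, and the last sum has expectation $q_t$. ∎

**Corollary 4.6** (Adaptivity). *For any fixed sequence $(m_t,f_t)$, the tracking regret over decoders satisfies $\mathbb E[R_T^{\rm track}(s)]\le(s+1)MC+NT/K$.*

*Proof.* The best comparison sequence does not depend on the receiver's coins. On a segment where it equals $\rho$, sum (1) with $b=\rho(m_t)$. For each message, the increments of $u$ telescope to at most $C$. Add over the segments. ∎

Tuning $K$ gives the usual tracking rate $\tilde{\mathcal O}\big(\sqrt{(s+1)MNT}\big)$.

## 5 Main Results

### 5.1 Stability and Adaptivity Suffice

**Definition 5.1** (Stable sender, adaptive receiver protocol [Ananthakrishnan et al., n.d.]). The sender runs a full-information algorithm $\mathcal A_{\rm stable}$ that selects pairs $(\sigma_t,\bar\rho_t)$, and plays $\sigma_t$. The receiver selects $\rho_t$ with a bandit algorithm $\mathcal A_{\rm adaptive}$, whose reward function in round $t$ is $\rho\mapsto r_t(\sigma_t,\rho)$.

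**Theorem 5.2.** *(i) Any two algorithms used in this protocol satisfy*
$$R_T\le R_T^{\rm ext}(\mathcal A_{\rm stable})+R_T^{\rm track}\big(\mathcal A_{\rm adaptive};S_T(\mathcal A_{\rm stable})\big).$$

*(ii) The algorithms of Definitions 4.1 and 4.4 use $\mathcal O(N)$ arithmetic operations per round and, for suitable $L$ and $K$, satisfy*
$$\mathbb E[R_T]\in\mathcal O\big((MN\log N)^{1/3}T^{2/3}\big).$$

Part (ii) implies the original bound in Table 1 and improves its leading term by a factor $M^{2/3}(\log T)^{1/6}$.

*Proof of (i).* Write
$$R_T=\Big[\mathrm{OPT}-\sum_t r_t(\sigma_t,\bar\rho_t)\Big]+\sum_t\big[r_t(\sigma_t,\bar\rho_t)-r_t(\sigma_t,\rho_t)\big].$$
The first term is the external regret of $\mathcal A_{\rm stable}$. The second compares the receiver with a decoder sequence having at most $S_T(\mathcal A_{\rm stable})$ switches, so it is at most the tracking regret. ∎

*Proof of (ii).* The running time is immediate if each urn is stored as a list of $N$ counts.

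Condition on the initial scores $x_0$. The sender never reacts to the receiver, so all encoders and messages are now fixed and Lemma 4.5 applies. With its $q_t$, $u_t$, and $C$, define for any encoder $\sigma$ that uses every message
$$\Psi_t(\sigma)=\sum_{m\in\mathcal M}\ \max_{b:\ \sigma(b)=m}\big(x_t(b)-u_t(m,b)\big).$$
Initial scores are at most $L$, and the top $M$ states have distinct messages at the end. Hence
$$\Psi_0(\sigma_1)\le ML,\qquad \Psi_T(\sigma_{T+1})\ge\mathrm{OPT}-MC. \tag{2}$$

**Playing a round.** Hold the encoder at $\sigma_t$. Only the term of $m_t$ changes in round $t$. Since $x_t(b)-x_{t-1}(b)=f_t(b)$, inequality (1) says that every entry of that maximum grows by at most $q_t+N/K$. Thus
$$\Psi_t(\sigma_t)-\Psi_{t-1}(\sigma_t)\le q_t+N/K. \tag{3}$$

**Changing the encoder.** In a promotion, the bystanders leave one maximum, which cannot increase it. They join the maximum of the demoted leader $v$, which is already at least $x_t(v)-C$. Each bystander $b$ brings an entry of at most $x_t(b)<x_t(v)$. So this maximum grows by at most $C$, and grows only if the promotion is $C$-close. Thus
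$$\Psi_t(\sigma_{t+1})-\Psi_t(\sigma_t)\le C\cdot\mathbb 1\{\text{round $t$ is a $C$-close promotion}\}. \tag{4}$$

**Summing.** Add (3) and (4) over $t$ and use (2):
$$\mathrm{OPT}-\sum_t q_t\le M(L+C)+\frac{NT}K+C\cdot\#\{\text{$C$-close promotions}\}.$$
The left side is $\mathbb E[R_T\mid x_0]$. If $C\le L$, averaging over $x_0$ with Lemma 4.2(b) gives
$$\mathbb E[R_T]\le 2ML+\frac{NT}{K}+T\min\Big\{\frac CL,\ N\Big(\frac CL\Big)^2\Big\}. \tag{5}$$
If $C>L$, then (5) holds because $R_T\le T$.

**Choosing the parameters.** Put $y=\big(T/(MN\log N)\big)^{1/3}$, so that the claimed bound is $\mathcal O(T/y)$. We may assume $y\ge1$, again because $R_T\le T$. Take
$$L=\frac{T}{My}=y^2N\log N,\qquad K=\lceil Ny\rceil.$$
The first two terms of (5) total at most $3T/y$, and
$$\frac CL=\frac{KH_K}{L}=\mathcal O\Big(\frac{\log(Ny)}{y\log N}\Big).$$
If $y\le N^2$, then $C/L=\mathcal O(1/y)$. If $y>N^2$, then $N(C/L)^2=\mathcal O(y^{-3/2}\log^2y)=\mathcal O(1/y)$. In both cases the last term of (5) is $\mathcal O(T/y)$. ∎

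*Remark 5.3* (The logarithmic factor). Substituting Proposition 4.3 and Corollary 4.6 into part (i) gives regret $\mathcal O(T^{2/3}(\log T)^{1/3})$ for fixed $M$ and $N$. This misses the original exponent $1/6$ on $\log T$, which is why we use $\Psi$. The original proof meets the same issue: the tracking bound quoted in its Theorem D.4 has a factor $\sqrt{\log N+\log T}$ that is absent from the final calculation in its Appendix B.3. Theorem 5.2 shows that the bound stated there is nevertheless correct.

### 5.2 Better Bounds from the Same Algorithms

For long horizons, inequality (5) gives an exponent below $2/3$.

**Corollary 5.4.** *For suitable $L$ and $K$, the same algorithms satisfy*
$$\mathbb E[R_T]\in\mathcal O\big((NT)^{3/5}(M\log T)^{2/5}\big).$$

*Proof.* Put $z=\big(T^2/(M^2N^3\log^2T)\big)^{1/5}$. The claimed bound is $\mathcal O(T/z)$, so we may assume $z\ge1$. Take $L=T/(Mz)$ and $K=\lceil Nz\rceil$. Since $z\geq 1$ forces $N=\mathcal O(T)$, we have $H_K=\mathcal O(\log T)$. Therefore
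$$N(C/L)^2=\mathcal O\big(M^2N^3z^4\log^2T/T^2\big)=\mathcal O(1/z),$$
and all three terms of (5) are $\mathcal O(T/z)$. ∎

*Remark 5.5* (Other receivers). Replace each urn by any bandit algorithm that, on every fixed reward sequence, has expected regret at most $C+\varepsilon|I|$ on every interval $I$ of its own rounds. Set $u_0=0$ and
$$u_t(m_t,b)=\max\{0,\ u_{t-1}(m_t,b)+f_t(b)-q_t-\varepsilon\},$$
leaving the other entries unchanged. Each entry is a sum of terms $f_s(b)-q_s-\varepsilon$ over a possibly empty interval of one learner's rounds, so it lies in $[0,C]$. Thus (1), and hence (5), hold with $\varepsilon$ in place of $N/K$.

## 6 Discussion and Concluding Remarks

The proof reduces the guarantee for a stable sender and an adaptive receiver to two facts. An urn follows any state at a bounded cost in potential, and three perturbed scores are rarely close together. The agents share no code and no randomness, and the receiver is never told that the encoder has changed.

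The rate concerns reconstruction rewards and an oblivious nature, as in the original theorem. We have not revisited the separate results of Ananthakrishnan et al. [n.d.] on tailored protocols, stochastic states, or general utilities. Their tailored protocols reach $\tilde{\mathcal O}(T^{1/2})$ by synchronizing explicitly, and Corollary 5.4 closes part of that gap with a generic receiver. We leave open whether a generic receiver can close all of it.

## References

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Algorithms for emergent communication. Manuscript, n.d.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

R. Argiento, R. Pemantle, B. Skyrms, and S. Volkov. Learning to signal: Analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications*, 119:373–390, 2009.

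P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

J. Barrett and K. J. S. Zollman. The role of forgetting in the evolution and learning of language. *Journal of Experimental & Theoretical Artificial Intelligence*, 21(4):293–309, 2009.

J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

Y. Hu, B. Skyrms, and P. Tarrès. Reinforcement learning in signaling game. arXiv:1103.5818, 2011.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

D. Lewis. *Convention: A Philosophical Study*. Harvard University Press, 1969.

P. A. P. Moran. Random processes in genetics. *Mathematical Proceedings of the Cambridge Philosophical Society*, 54(1):60–71, 1958.

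S. Mukhopadhyay and A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

J. Zimmert and T. V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.
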